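\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalise,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{ks}{Tree Transfer Theorem}

\newcommand{\capw}{\mathrm{cap}}
\newcommand{\terr}{\mathrm{terr}}

\title{Proof Transfer under Positional Superko:\\Cyclic Proofs and an Exponential Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Go solver that obeys positional superko cannot reuse a proof without looking at the current path.
Kharma and Schintke recently showed that reuse is sound under three conditions: the path avoids every board that the winner creates in the proof, it contains the earlier boards that barred moves of the loser, and the winner has lost no stone in the proof's territory.
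We strengthen this theorem.
Our version admits proofs with cycles and has no condition on captures.
A winner's board may occur on the path if the boards from which the winner moves to it occurred first.
A move outside the cycles needs no test at all if its continuation relies on no earlier board.
The conclusion is that the node or one of its ancestors is won, which suffices for solving the empty board, and under the three earlier conditions the node itself is won.
The gain can be exponential.
We construct won nodes on $30\times\Theta(m)$ boards that have a cyclic proof with $2^{O(m)}$ vertices.
A solver that reuses proofs only through the earlier theorem must produce $\exp(\Omega(3^m/m^7))$ proofs for them, even with unlimited memory and any static knowledge that does not appeal to superko.
Our proofs are also certificates that can be checked without unfolding them into trees.
\end{abstract}

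% ===========================================================================
\section{Introduction}

Exact game solving depends on reusing what has already been proved.
Many small Go boards were solved under rules chosen to make such reuse easy~\cite{werf}.
Under \emph{positional superko} (PSK), no stone move may bring back an earlier board, so a proof found on one path can fail on another.
This is an instance of the graph-history interaction (GHI) problem~\cite{campbell,km04}.
The $5\times5$ board was first solved under PSK in 2024~\cite{ews}.
Kharma and Schintke~\cite{ks} then solved twenty-three more boards with a theorem that tells when a proof tree survives a change of history.

Their theorem restricts reuse in three ways:
\begin{itemize}
\item \textbf{Winner's boards.} Every board that the winner creates anywhere in the proof must be absent from the path.
\item \textbf{Captures.} One earlier capture of a winner's stone in the final territory blocks the transfer.
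\item \textbf{Cycles.} A tree must cut every ko cycle at a move that superko forbids. The boards at the cuts depend on the order of play, and the proof is tied to them.
\end{itemize}
We relax all three restrictions and show that the last one can cost an exponential.
We obtain the following results:
\begin{itemize}
\item \textbf{A transfer theorem for cyclic proofs} (\cref{sec:transfer}).
  An order condition on some of the winner's moves replaces the ban on the winner's boards, and an opponent move may lead back into the proof instead of being cut.
  The theorem shows that the node or an ancestor is won, and identifies the ancestors that can occur.
  It gives sound and complete certificates for wins from the empty board.
\item \textbf{Static leaves without a capture condition} (\cref{sec:static}).
  A solver for the empty board may use the pure-eye leaves of~\cite{ks} whatever was captured before.
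  The guarantee of the earlier theorem follows as a special case of ours.
\item \textbf{Small proofs for ko fights} (\cref{sec:ko}).
  In a fight that consists of ko captures, and in which every other move loses outright, each win has a proof with at most one inner vertex per board.
\item \textbf{An exponential separation} (\cref{sec:ko}).
  For a constructed family of such fights on rectangular boards, our proofs are singly exponential in the number of points.
  Every proof assembled by the earlier theorem, with leaves that do not appeal to superko, is doubly exponential.
\end{itemize}

% ===========================================================================
\section{Background}\label{sec:background}

The rules are those of~\cite{ks}: no suicide, PSK, and area scoring with a half-integer komi after two consecutive passes.
A \emph{position} $(b,p,j)$ consists of a board, the player to move and the number of consecutive passes just made.
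A \emph{candidate move} is a pass or a stone move that would be legal without superko.
A \emph{node} is a position with its \emph{history} $H$, which we record as the list of distinct boards in order of appearance, ending with the current board.
The \emph{ancestors} of a node are the earlier nodes of its game.
Throughout, $w$ is the player whose win is being proved and $o$ is the opponent.

A position is \emph{static} for $w$ if, in the game where both players may make all candidate moves, $w$ has a strategy under which every play ends, and ends in a win for $w$.
Terminal wins are static.
So are the pure-eye leaves of~\cite{ks}, which we recall in \cref{sec:static}.

A \emph{proof tree} $T$ under a history $H$ contains one legal move at each turn of $w$ and all legal moves at each turn of $o$, and ends in terminal wins or pure-eye leaves.
Let $B_w(T)$ be the set of boards that $w$ creates in $T$.
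Let $X(T)$ be the set of boards of $H$ on account of which $T$ omits a candidate move of $o$.
Let $\terr(T)$ be the union of the territories of the pure-eye leaves, and $\capw_w(H)$ the set of points where $w$ lost a stone during $H$.

\begin{ks}[{\cite[Theorem~1]{ks}}]
A proof tree $T$ remains a proof for its position under every history $H'$ with
\[
\text{(i) } B_w(T)\cap H'=\emptyset,\qquad
\text{(ii) } X(T)\subseteq H',\qquad
\text{(iii) } \capw_w(H')\cap\terr(T)=\emptyset .
\]
\end{ks}

% ===========================================================================
\section{Transfer of Cyclic Proofs}\label{sec:transfer}

Suppose that a proof tells $w$ to move from a board $a$ to a board $b$, and that $b$ is already on the path.
Condition~(i) rejects the proof, but there are two cases in which nothing is lost.
If $a$ came before $b$, then play never returns to $a$ and the move is never needed.
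If the proof below $b$ relies on no earlier board, then it already applied when $b$ first appeared.
The following labels keep track of both cases.

\begin{definition}\label{def:graph}
A \emph{strategy graph} for $w$ is a finite directed graph whose vertices carry positions and whose edges are candidate moves.
Its leaves are static for $w$, each with a fixed strategy.
An inner vertex with $w$ to move has one outgoing edge.
An inner vertex with $o$ to move has one edge for each candidate move, except that stone moves may be \emph{omitted}.

A \emph{proof graph} $G$ is a strategy graph in which every vertex $y$ has a set $M(y)$ of ordered pairs of boards and a set $X(y)$ of boards other than its own.
The following rules must hold at every vertex $y$ and edge $y\to y'$, where $c$ is the board of $y$ and $b$ is the board of $y'$.
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item $X(y)$ contains the resulting board of every move omitted at $y$.
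\item $M(y')\subseteq M(y)$ and $X(y')\subseteq X(y)\cup\{c\}$.
\item If the edge is a stone move and $(a,b)\in M(y')$, then $a\in X(y)\cup\{c\}$.
\item If the edge is a stone move of $w$ and $(c,b)\notin M(y)$, then it lies on no cycle and $X(y')=\emptyset$. Such an edge is called \emph{free}.
\end{enumerate}
$Z(G)$ is the set of boards that $w$ creates on free edges or in plays of the leaf strategies.
\end{definition}

\begin{theorem}[Cyclic transfer]\label{thm:transfer}
Let $y$ be a vertex of a proof graph $G$ for $w$.
Let $N$ be a node with the position of $y$ and a history $H'$ such that
\begin{enumerate}[label=(\Alph*)]
\item whenever $(a,b)\in M(y)$ and $b\in H'$, the board $a$ occurs before $b$ in $H'$,
\item $X(y)\subseteq H'$.
\end{enumerate}
Then $w$ wins $N$, or wins an ancestor of $N$ whose board lies in $Z(G)$.
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in \cref{app:transfer}.
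Suppose that all these nodes are lost, and let $o$ play a winning strategy against $G$.
\begin{itemize}
\item By (R2) and (R3), every legal move along an edge preserves (A) and (B). By (R1), $o$ cannot leave the graph.
\item A move $(c,b)\in M(y)$ from the current board $c$ is legal, since otherwise (A) would place $c$ before an earlier board.
\item If a free edge leads to an earlier board $b$, we rewind the game to $b$ and continue from the head of the edge. This happens only finitely often, because free edges lie on no cycle.
\item At the first occurrence of $b$, it may have been $w$'s turn instead of $o$'s. This does no harm, because $w$ can pass.\qedhere
\end{itemize}
\end{proof}

For example, let six boards $u_1,v_1,u_2,v_2,u_3,v_3$ form the cycle of a triple ko, and let all other moves of $o$ from the $v_i$ lead to positions that are static for $w$.
Let $w$ move from $u_i$ to $v_i$.
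We obtain a proof graph by giving all six vertices the three pairs $(u_i,v_i)$ and an empty set $X$.
It omits no move, and it applies at $u_2$ after $u_1,v_1$ although $v_1$ is one of the winner's boards.

A solver can compute the labels bottom-up.
Suppose it has accepted vertices $y'$ for the required children of a node with board $c$, each under (A) and (B), where static leaves get empty labels.
It adds a vertex $y$ that omits only illegal moves.
The set $M(y)$ is the union of the $M(y')$, together with $(c,b)$ if $w$ plays a stone and $X(y')\ne\emptyset$.
The set $X(y)$ is the least one allowed by (R1)--(R3).
Then (A) holds at $y$, because it passes to prefixes of a history and $b$ is new.
Also (B) holds, because every board put into $X(y)$ has already occurred.
The solver never needs to know $Z(G)$, since the initial node has no ancestor.

\begin{corollary}[Certificates]\label{cor:cert}
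Player $w$ wins from the empty board if and only if some proof graph for $w$ has a vertex $y$ with the initial position and $X(y)=\emptyset$.
If all leaves are terminal or pure-eye leaves, such a graph can be checked in time polynomial in its labelled size.
\end{corollary}

\begin{proof}
We may delete all pairs whose second board is empty, because no stone move creates that board.
Then (A) and (B) hold at the initial node, and \cref{thm:transfer} applies.
Conversely, a win has a proof tree with terminal leaves, which can be labelled bottom-up as above.
Checking needs only move generation, the leaf tests, set inclusions and the strongly connected components.
\end{proof}

% ===========================================================================
\section{Static Knowledge without a Capture Condition}\label{sec:static}

We recall the pure-eye analysis of~\cite{ks}, which refines that of Benson~\cite{benson}.
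The \emph{regions} of a board are the connected components of the points that hold no $w$ stone.
A \emph{pure eye} of a $w$-chain is a region all of whose points touch that chain.
The set $X^*$ is the largest family of $w$-chains each of which has two pure eyes bordered by $X^*$ alone.
The \emph{territory} $T^*$ is the union of the regions that are bordered by $X^*$ alone and all of whose points touch $X^*$.
A \emph{pure-eye leaf} is a position, not reached by a pass of $w$, in which the stones of $X^*$ and the points of $T^*$ are enough for $w$ to win.
In a proof tree of~\cite{ks}, a leaf must also satisfy their condition (C1): $w$ has never lost a stone on $T^*$.
Proof graphs do not need (C1).

\begin{lemma}\label{lem:static}
Every pure-eye leaf is static for $w$, by a strategy that places stones only in $T^*$.
\end{lemma}

The strategy is the one in~\cite{ks}, and \cref{app:static} verifies that it terminates and wins without superko.
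Condition (C1) served to prevent this strategy from repeating a board.
By \cref{thm:transfer}, such a repetition only shows that $w$ had won earlier.

We can now compare the two theorems on the same proof tree.
Call a stone move of $w$ in $T$ \emph{bound} if the subtree below it omits a move on account of a board that occurred before this move of $w$.

\begin{corollary}\label{cor:tree}
Let $T$ be a proof tree and $N$ a node with the same position and history $H'$.
Suppose that $X(T)\subseteq H'$, and that $a$ occurs before $b$ in $H'$ for every bound move from a board $a$ to a board $b\in H'$.
Then $w$ wins $N$ or an ancestor of $N$.
Conditions (i)--(iii) imply these hypotheses, and under them $w$ wins $N$ itself.
\end{corollary}

\begin{proof}
Label $T$ bottom-up under its original history.
Rule (R3) adds nothing, since $w$ never repeats a board of its own line.
At the root, $M$ is therefore the set of bound moves and $X=X(T)$, so \cref{thm:transfer} gives the first claim.

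Now assume (i)--(iii).
By (i), the condition on bound moves is vacuous and no free edge creates a board of $H'$.
A board that $w$ creates by a leaf strategy has a $w$ stone on a point of that leaf's territory, where the leaf itself has none.
If this board were in $H'$, the stone would have been captured during $H'$ or on the line to the leaf.
The first contradicts (iii) and the second (C1).
Hence $H'$ avoids $Z(T)$.
\end{proof}

% ===========================================================================
\section{The Size of Proofs in Ko Fights}\label{sec:ko}

A ko capture can be undone by the opponent, so a fight made of kos is played on an undirected graph~\cite{dh}.

\begin{definition}\label{def:fight}
Let $H_0,U,V$ be disjoint sets of boards.
We identify $u\in U$ with the position $(u,w,0)$ and $v\in V$ with $(v,o,0)$.
A \emph{ko fight} after $H_0$ is a bipartite graph $\Gamma$ on $U\cup V$, without isolated vertices, with two properties.
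\begin{itemize}
\item Each edge $uv$ is a candidate move from $u$ to $v$ and from $v$ to $u$.
\item Each other candidate move from a vertex, called a \emph{deviation}, leads to a position that is static for the other player. That player's strategy, the \emph{punishment}, never creates a board that lies in $H_0\cup U\cup V$ or has appeared from the deviation on.
\end{itemize}
A node is \emph{in the fight} if its position is a vertex of $\Gamma$ and its history lies in $H_0\cup U\cup V$.
\end{definition}

\begin{theorem}\label{thm:fight}
Let $w$ win a node in a ko fight $\Gamma$, with history $H$.
Then this win follows by \cref{thm:transfer} from a proof graph $G$ with $H\cap Z(G)=\emptyset$ and at most one inner vertex per vertex of $\Gamma$.
\end{theorem}

\begin{proof}[Proof sketch]
The fight is undirected vertex geography, in which the winner can follow a matching~\cite{fsu}.
With this matching as $M$, each board of $w$ has a single predecessor, which gives (R3).
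\Cref{app:fight} has the details.
\end{proof}

To see what the same fight costs under tree transfer, we describe the output of a solver that uses it.

\begin{definition}\label{def:plain}
A \emph{plain proof} of a node with history $H$ is an acyclic strategy graph, rooted at the position of the node, with the following property on every path from the root.
Each stone move of $w$ creates a board that is neither in $H$ nor earlier on the path, and each move omitted at the end of the path leads to a board in $H$ or on the path.
\end{definition}

For a vertex $y$ of a plain proof, let $B(y)$ be the set of boards that $w$ creates on paths from $y$.
Let $X(y)$ be the set of boards $x$ such that some path from $y$ avoids $x$ and ends at a vertex that omits a move to $x$.
These are the sets that~\cite{ks} compose bottom-up and approximate from above.
The graph below $y$ is a plain proof under $H'$ exactly when $B(y)\cap H'=\emptyset$ and $X(y)\subseteq H'$, which are (i) and (ii).
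Joining plain proofs of the required children of a node gives a plain proof of the node.
By induction, a solver with static leaves that reuses proofs only under (i) and (ii) builds a plain proof, and each inner vertex is a proof that it has completed.
This includes reuse under an identical set of earlier boards.
Reuse of mirror images saves at most a factor of four on a non-square board.

\begin{theorem}[Separation]\label{thm:sep}
For every $m\ge1$ there is a node $N_m$ on a $30\times\Theta(m)$ board with komi $\frac12$, reached by legal play from the empty board, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Black wins $N_m$. This follows by \cref{thm:transfer} from a proof graph with $(8m+12)3^m$ inner vertices, and also from a proof graph with $2^{O(m)}$ vertices whose leaves are all terminal.
\item Every plain proof of $N_m$ has $\exp(\Omega(3^m/m^7))$ inner vertices.
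\end{enumerate}
\end{theorem}

\begin{figure}[t]
\centering
{\ttfamily
\begin{tabular}{|cccc|c|cccc|cc|}
\hline
F&F&F&F& &F&F&F&F&F&k\\
F&F&F&F& &F&F&F&F&F&k\\
F&c&c&c&$\cdots$&F&c&c&c&F&k\\
c&c&C&C&$\cdots$&c&c&C&C&f&K\\
C&C&C&f& &C&C&C&f&f&K\\
f&f&f&f& &f&f&f&f&f&K\\
\hline
\end{tabular}}
\caption{The left part of the board of $N_m$: $m+2$ copies of a tile, followed by two end columns.
Each letter is a $5\times5$ block of stones, Black for capitals and White otherwise.
The fighters \texttt{c} and \texttt{C} share the kos.
Capturing a fighter gives liberties to a frame (\texttt{F} or \texttt{f}), whose owner then captures the opposing key (\texttt{k} or \texttt{K}).}
\label{fig:map}
\end{figure}

\begin{proof}[Proof sketch]
The full proof is in \cref{app:board,app:sep}.
A row of chains of alternating colours is linked by kos (\cref{fig:map}).
One of them is in atari, and saving it puts a neighbour in atari.
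The resulting graph $\Gamma$ has a perfect matching, which gives (a).

The graph also expands.
For (b), White stays away from a random set $R$ of boards and from all small pockets of $\Gamma$.
With probability at least $\frac12$, this leads to a vertex $y$ at which $X(y)$ contains many boards of the fight but, apart from the starting board, none of $R$.
A fixed vertex has this property with very small probability, so there must be many vertices.
\end{proof}

% ===========================================================================
\section{Discussion}

The two mechanisms in \cref{thm:transfer} can be adopted separately.
Rewinding needs no new data.
A solver for the empty board can drop the territory and capture sets for pure-eye leaves.
It can also keep the summaries of~\cite{ks} and enter only the boards of bound moves into them.
If it rejects on every possible hit, then (A) holds, and the test remains linear in the length of the path.
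The price is that an accepted entry need not give the value of its own node, unless the history avoids $Z(G)$.

Cycles are responsible for the separation.
They need an exact table of pairs, which all vertices of a strongly connected component share by (R2).
In a ko fight this table is a matching, so (A) takes a constant number of lookups per board of the path.
\Cref{thm:sep} shows that larger tables, exact sets in place of Bloom filters, and better move ordering cannot make up for the absence of cycles.

% ===========================================================================
\section{Related Work}

The closest work is that of Kharma and Schintke~\cite{ks}.
We take from it the asymmetry between winner and loser, the sets $X$, and the pure-eye analysis with its strategy.
They list checkable certificates for path-dependent proofs as an open problem, and \cref{cor:cert} provides a format for them.

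The GHI problem goes back to Campbell~\cite{campbell}.
Kishimoto and M\"uller~\cite{km04,km05} share results that involve no repetition between all paths, and revalidate the others by simulation.
Their distinction is the nearest precedent for free edges.
The argument that a pass makes the right to move harmless is the usual strategy-stealing argument for Go.

Fraenkel, Scheinerman and Ullman solved undirected vertex geography by matchings~\cite{fsu}, and \cref{lem:match} is a form of their argument.
The connection between kos under superko and this game is noted by Demaine and Hearn~\cite{dh}, whose constraint logic also suggests viewing kos as reversible edges.
We add a transfer rule that contains both matching strategies and proof trees, and a proof that tree transfer cannot imitate the former efficiently.

Letting a local fight decide the fate of a large group follows Lichtenstein and Sipser~\cite{ls}.
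Our lower bound adapts random restrictions and width arguments from resolution~\cite{bp,bsw}.
White's evasion resembles the havens of Seymour and Thomas~\cite{st}.
Deriving expansion from symmetry and diameter is also standard~\cite{babai}.

% ===========================================================================
\section{Conclusion}

Proof transfer under PSK needs neither acyclic proofs nor a ban on all of the winner's boards.
For the value of the empty board, it also needs no record of captures.
Two labels per vertex suffice for soundness, and on a family of ko fights they reduce the proof size from doubly to singly exponential.

\emph{Limitations.}
We have not implemented the rule and report no new board values.
The separation is asymptotic and concerns constructed nodes, so it predicts no particular speedup on small empty boards.
We do not claim that every won node has a singly exponential proof graph, and we give no method for finding useful cycles outside ko fights.

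\begin{thebibliography}{99}
\bibitem{babai} L.~Babai and M.~Szegedy. Local expansion of symmetrical graphs. \emph{Combinatorics, Probability and Computing}, 1:1--11, 1992.
\bibitem{bp} P.~Beame and T.~Pitassi. Simplified and improved resolution lower bounds. In \emph{FOCS}, 1996.
\bibitem{bsw} E.~Ben-Sasson and A.~Wigderson. Short proofs are narrow---resolution made simple. \emph{Journal of the ACM}, 48(2):149--169, 2001.
\bibitem{benson} D.~B. Benson. Life in the game of Go. \emph{Information Sciences}, 10:17--29, 1976.
\bibitem{campbell} M.~Campbell. The graph-history interaction: On ignoring position history. In \emph{ACM Annual Conference}, pages 278--280, 1985.
\bibitem{dh} E.~D. Demaine and R.~A. Hearn. Playing games with algorithms: Algorithmic combinatorial game theory. In \emph{Games of No Chance 3}, pages 3--56, 2009.
\bibitem{fsu} A.~S. Fraenkel, E.~R. Scheinerman, and D.~Ullman. Undirected edge geography. \emph{Theoretical Computer Science}, 112:371--381, 1993.
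\bibitem{ks} S.~Kharma and F.~Schintke. Solving Go under positional superko: Sound proof transfer and new board values. arXiv:2610.29414, 2026.
\bibitem{km04} A.~Kishimoto and M.~M\"uller. A general solution to the graph history interaction problem. In \emph{AAAI}, pages 644--649, 2004.
\bibitem{km05} A.~Kishimoto and M.~M\"uller. A solution to the GHI problem for depth-first proof-number search. \emph{Information Sciences}, 175(4):296--314, 2005.
\bibitem{ls} D.~Lichtenstein and M.~Sipser. GO is polynomial-space hard. \emph{Journal of the ACM}, 27(2):393--401, 1980.
\bibitem{ews} O.~Randall, M.~M\"uller, T.-H. Wei, and R.~Hayward. Expected Work Search: Combining win rate and proof size estimation. In \emph{IJCAI}, 2024. arXiv:2405.05594.
\bibitem{st} P.~D. Seymour and R.~Thomas. Graph searching and a min-max theorem for tree-width. \emph{Journal of Combinatorial Theory, Series B}, 58:22--33, 1993.
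\bibitem{werf} E.~van der Werf and M.~Winands. Solving Go for rectangular boards. \emph{ICGA Journal}, 32(2):77--88, 2009.
\end{thebibliography}

\clearpage
\appendix
\crefalias{section}{appendix}
\crefalias{subsection}{subappendix}

% ===========================================================================
\section{Proofs}

\subsection{Setting}

A \emph{state} $(H,P)$ is a list $H$ of distinct boards and a position $P$ on the last of them.
The list need not come from a game.
A candidate stone move is legal if its resulting board is not in $H$, and that board is then appended.
Play from a state is finite, so exactly one player wins it.
For $b\in H$ we write $H_b$ for the prefix of $H$ that ends in $b$.

\begin{lemma}[Passing]\label{lem:pass}
If $w$ wins $(H,(b,o,0))$, then $w$ wins $(H,(b,w,0))$.
\end{lemma}

\begin{proof}
Since $o$ may pass, $w$ wins $(H,(b,w,1))$.
If a stone move wins there, it also wins from $(H,(b,w,0))$, because it leads to the same state.
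Otherwise the pass wins, so the score of $b$ favours $w$.
In that case $w$ passes from $(H,(b,w,0))$.
A pass by $o$ then loses, and a stone move by $o$ leads to the same state as it does from $(H,(b,o,0))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}

Write $Z=Z(G)$.
By K\H{o}nig's lemma, the plays of a leaf strategy form a finite tree.
Attach this tree to each leaf and give the new vertices empty labels.
No move is omitted and no cycle is added, so (R1)--(R4) still hold.
All leaves are now terminal wins, and every free edge creates a board of $Z$.

A state \emph{fits} a vertex if it has the position of the vertex and satisfies (A) and (B) for it.
A state $(H,P)$ is \emph{bad} if $w$ loses it and also loses $(H_b,(b,o,0))$ for every $b\in H\cap Z$.
We use two observations.
\begin{enumerate}[label=(\alph*)]
\item If a state fits $y$ and the edge $y\to y'$ is legal, then the next state fits $y'$.
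  Rule (R2) gives (B), and it gives (A) for the boards already in the history.
  If the move adds a board $b$ and $(a,b)\in M(y')$, then $a$ is in the old history by (R3) and (B).
\item If a legal move leads from a bad state to a state that $w$ loses, then the new state is bad.
  Only a newly added board needs attention.
  If $w$ added it, the state to be checked is the new state itself.
  If $o$ added it, \cref{lem:pass} applies.
\end{enumerate}

We claim that no bad state fits a vertex.
Otherwise choose a bad state $(H,P)$ and a vertex $y$ that it fits, with as few vertices reachable from $y$ as possible.
Subject to this, let $H$ be longest, and subject to that let the pass count be largest.
Every legal move lengthens the history or raises the pass count.
By (a) and (b), therefore, no legal edge from $y$ leads to a state that $w$ loses.

\emph{Leaf.}
The state is a terminal win, so it is not bad.

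\emph{Opponent vertex.}
Player $o$ has a legal move to a state that $w$ loses.
Omitted moves are illegal by (R1) and (B).
So this move is an edge, a contradiction.

\emph{Vertex of $w$.}
All legal moves lose, so the edge $y\to y'$ is illegal.
It is thus a stone move from the last board $c$ of $H$ to some $b\in H$.
If $(c,b)\in M(y)$, then (A) puts $c$ before $b$, which is impossible.
Hence the edge is free, and $b\in Z$.
The state $(H_b,(b,o,0))$ is then bad, because $(H,P)$ is.
It has the position of $y'$.
It satisfies (A) because $M(y')\subseteq M(y)$ and (A) passes to prefixes, and it satisfies (B) because $X(y')=\emptyset$.
The edge lies on no cycle, so fewer vertices are reachable from $y'$ than from $y$.
This contradicts the choice of $y$ and proves the claim.

The node $N$ of the theorem fits a vertex, so it is not bad.
Thus $w$ wins $N$, or wins $(H'_b,(b,o,0))$ for some $b\in H'\cap Z$.
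In the second case, the node at which $b$ first appeared has the history $H'_b$ and the position $(b,o,0)$ or $(b,w,0)$.
It is $N$ or an ancestor of $N$, and $w$ wins it by \cref{lem:pass}.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:static}}\label{app:static}

As in~\cite{ks}, $w$ fills a liberty of an $o$-chain in $T^*$ if there is such a chain, and passes if there is none.
Both players may repeat boards.
For each chain of $X^*$ fix two pure eyes bordered by $X^*$ alone.
They lie in $T^*$.

We show that the stones of $X^*$ stay on the board and that each fixed eye always has a point without a $w$ stone.
While this holds, each fixed eye has an empty point, since an $o$-chain inside it has all its liberties inside it.
Every chain that contains stones of $X^*$ then has two liberties, so no move of $o$ captures it.
A stone played by $w$ lies in $T^*$ and joins such a chain, so it is not a suicide.
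It also leaves the points of the attacked $o$-chain, which lie in the same region, without $w$ stones.
The invariant is therefore preserved.

The stones that $w$ plays are never captured, so there are at most $|T^*|$ of them.
While $w$ passes, every stone move of $o$ increases the number of $o$ stones.
Hence every play ends.
The leaf was not reached by a pass of $w$, so one of the two final passes belongs to the strategy, and $T^*$ holds no $o$ stone at the end.
All of $X^*$ and $T^*$ then counts for $w$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:fight}}\label{app:fight}

Write $\Gamma(A)$ for the set of neighbours of $A$.
For $Y\subseteq U$, call $A\subseteq V$ \emph{$Y$-closed} if $\Gamma(A)\setminus Y$ can be matched into $A$.

\begin{lemma}[after~\cite{fsu}]\label{lem:match}
Let $Y\subseteq U$, $B\subseteq V$ and $v\in V\setminus B$.
Suppose that, starting from $v$ and moving along edges of $\Gamma$, player $w$ has a strategy that answers every move of $o$ to an unvisited vertex of $U\setminus Y$ by a move to an unvisited vertex of $B$.
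Then some $Y$-closed set $A\subseteq B$ satisfies $\Gamma(v)\setminus Y\subseteq\Gamma(A)$.
\end{lemma}

\begin{proof}
Take a maximum matching between $U\setminus Y$ and $B$.
Let $D$ consist of the unmatched vertices of $U\setminus Y$ and the vertices of $U\setminus Y$ that they reach by alternating paths in this subgraph.
Put $A=B\setminus\Gamma(D)$.
A vertex of $U\setminus(Y\cup D)$ is matched, and its partner lies in $A$, since otherwise an alternating path would reach it.
As $\Gamma(A)$ avoids $D$, the set $A$ is $Y$-closed.

It remains to show that $v$ has no neighbour $u\in D$.
If it had one, switching along an alternating path would give a maximum matching that misses $u$.
Let $o$ move to $u$ and follow this matching from then on.
Every vertex that $w$ moves to is matched, because otherwise the play would be an augmenting path, and its partner is unvisited.
So $o$ always has a move and $w$ eventually has none, a contradiction.
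\end{proof}

At a node in the fight, the punishments are legal under PSK, so every deviation loses.
Suppose first that $o$ is to move at $v$.
\Cref{lem:match} applies with $Y=H\cap U$ and $B=V\setminus H$.
It gives a set $A$ and a matching $\mu$ of $\Gamma(A)\setminus Y$ into $A$.

Take $v$, $A$ and $\Gamma(A)\setminus Y$ as inner vertices.
Player $w$ moves from $u$ to $\mu(u)$.
Moves of $o$ along edges into $Y$ are omitted, its other moves along edges lead to inner vertices, and its deviations lead to leaves with empty labels.
Every inner vertex gets $X=Y$ and the set $M$ of all pairs $(u,\mu(u))$.
Rules (R1), (R2) and (R4) are immediate.
For (R3), a board of $U$ is the second component of no pair, and $\mu(u)$ is entered only from $u$ and is the second component only of $(u,\mu(u))$.
Condition (A) holds because $A\cap H=\emptyset$, and (B) because $Y\subseteq H$.
The set $Z(G)$ consists of boards created by punishments, so it avoids $H$.

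If $w$ is to move at $u$, a winning move leads to some $v\in V\setminus H$.
Build the graph for that node.
Then add a vertex for $u$, with an edge to $v$ and the labels $M\cup\{(u,v)\}$ and $Y\setminus\{u\}$.
Since $u\in Y$ and $v\notin A$, no board is used twice and all conditions still hold.
\hfill$\square$

\subsection{The Boards of Theorem~\ref{thm:sep}}\label{app:board}

\paragraph{Chains.}
We first fill the board completely.
Its left part is given by \cref{fig:map} and has $n_0=150(4m+10)$ points.
Its right part has $\Lambda=2n_0$ columns.
There, counting from the top, rows 1--14 are Black, row 15 is White, row 16 is Black and rows 17--30 are White.
With $L=2m+3$, the chains are:
\begin{itemize}
\item the \emph{fighters} $C_0,\dots,C_L$, where $C_{2i}$ is the White chain \texttt{c} and $C_{2i+1}$ the Black chain \texttt{C} of tile $i$, for $0\le i\le m+1$,
\item a \emph{frame} $F_p$ for each colour $p$, marked \texttt{F} or \texttt{f},
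\item a \emph{key} $K_p$ for each colour, marked \texttt{K} or \texttt{k}, which continues along row 16 or 15 of the right part in its \emph{tail},
\item a \emph{wall} for each colour, made of 14 rows of the right part.
\end{itemize}
Each fighter shares a block side with the opposing frame.
The two frames share one side, and each frame shares three sides with the opposing key.
A key touches only the opposing frame, key and wall.
Consecutive fighters share five sides within a tile and one side between tiles.

\paragraph{Liberties and kos.}
Each frame, each key, $C_0$ and $C_L$ get a one-point \emph{eye} at the centre of one block.
Each wall gets two separate one-point eyes in its interior.
For each colour $p$, choose a side shared by $F_p$ and the opposing key, and empty its midpoint $z_p$ in the block of the frame.
If $q$ is the other colour, the liberties of $F_p$ are now its eye and $z_p$, and those of $K_p$ are its eye and $z_q$.

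A \emph{ko} uses the two adjacent midpoints of a side shared by two fighters.
A fighter \emph{holds} the ko if the midpoint in its own block is empty and the other midpoint has a stone of its colour.
The empty point is a liberty of the holder and the only liberty of that stone.
By playing there, the other fighter's owner captures the stone and takes over the ko.
All blocks stay connected, since only centres and side midpoints are changed.

For $1\le j\le L$, \emph{link} $j$ consists of $d_j$ kos on distinct sides between $C_{j-1}$ and $C_j$.
The numbers $d_j$, and offsets $\alpha_j$, are as follows.
\[
\begin{array}{c|cccc}
 & j=1 & j\text{ even} & j\text{ odd},\ 1<j<L & j=L\\ \hline
d_j & 2&1&3&2\\
\alpha_j & 0&0&1&1
\end{array}
\]
There are $m$ links with three kos.
A board is \emph{hot with index} $t\in\{0,\dots,L\}$ if $C_{j-1}$ holds $\alpha_j+1$ kos of link $j$ for all $j\le t$, and $\alpha_j$ for all $j>t$.
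For $0<i<L$ we have $d_i-\alpha_i+\alpha_{i+1}=2$.
Counting the eyes of $C_0$ and $C_L$, it follows that $C_t$ has one liberty and every other fighter has two.
Taking a ko for $C_t$ gives a hot board with index $t\pm1$, and retaking that ko reverses the move.
Let $\Gamma$ be the graph of these moves.
We take $w$ to be Black, so $U$ contains the hot boards of odd index and $V$ those of even index.

\paragraph{The node.}
Fix $u_0\in U$.
Place its stones one at a time, inserting a single pass where needed, and end with a stone of the White wall.
Every chain of $u_0$ has a liberty, so every chain of a partial board has one too, and all these moves are legal and capture nothing.
The resulting node is $N_m$.
Let $H_0$ be the set of boards before $u_0$.
None of them has the last wall stone.

\begin{lemma}\label{lem:punish}
$\Gamma$ is a ko fight after $H_0$.
\end{lemma}

\begin{proof}
On each link next to $C_t$ the neighbouring fighter holds a ko, so no vertex is isolated.
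Let $p$ deviate from a hot board with index $t$, and let $q$ be the other player.

\emph{First phase: $q$ captures $K_p$ and keeps $K_q$.}
The wall of $q$ cannot be captured, since $q$ never fills its eyes.
While $F_q$ and $K_q$ stand, $K_p$ has no liberties but its eye and $z_q$.
If $p$ fills one of these, $q$ captures $K_p$ at once, so assume that $p$ does not.

Call $q$ \emph{ready} if it is $q$'s turn, $K_q$ has at least two liberties, and $F_q$ has at least two besides $z_q$.
A ready $q$ plays $z_q$.
The reply can capture neither $K_q$ nor $F_q$, and $q$ then captures $K_p$.
Player $q$ becomes ready as follows.
\begin{itemize}
\item If the deviation is $z_p$, then $F_p$ has only its eye left, and $q$ captures it.
  Both $F_q$ and $K_q$ gain at least five liberties, so $q$ is ready after any reply.
\item Otherwise $C_t$ still has one liberty.
  Indeed, $p$ took no ko for $C_t$, and all chains of $q$ other than ko stones had two liberties.
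  Player $q$ captures $C_t$, and $F_q$ gains at least five liberties.
  If the reply is not $z_p$, then $K_q$ keeps both liberties, because a move in its eye would be a suicide, and $q$ is ready.
  If the reply is $z_p$, then $F_p$ has only its eye left, because no chain touching it has been captured.
  Then $q$ continues as in the first case.
\end{itemize}
This phase takes at most eight moves, including the deviation.

\emph{Second phase: $q$ wins.}
The $\Lambda$ points of the tail of $K_p$ are now empty, and each touches both $K_q$ and the wall of $q$.
In particular, $K_q$ survives the next move.
From now on $q$ plays on the leftmost empty point of that tail, and passes if there is none.
The first such stone joins $K_q$ to the wall, and none of these stones can be captured.
At the first pass of $q$ the tail is full, and $p$ has placed at most one more stone there than $q$.
Since $\Lambda$ is even, $q$ has at least $\Lambda/2$ stones there.
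So $q$ owns at least $14\Lambda+\Lambda+\Lambda/2$ of the $30\Lambda+n_0$ points, and leads by at least $\Lambda-n_0=n_0$ before komi.
Every play ends, because $q$ places finitely many stones and the stones of $p$ accumulate while $q$ passes.
We never assumed that $p$ obeys superko.

\emph{The boards of $q$ are new.}
The capture of $C_t$ gives a board that has the last wall stone but lacks $C_t$.
This board is not in $H_0$, is not hot, and is not the board after the deviation.
Every other stone of $q$ goes on $z_q$, on an eye of $F_p$ or $K_p$, or on the tail of $K_p$.
On that point $q$ has no stone in $H_0$, on any hot board, or earlier in the punishment.
\end{proof}

Put $Q=3^m$.
There are $4Q$ hot boards for each index $0<t<L$, and $2Q$ for each of $t=0$ and $t=L$.
Hence $|U|=|V|=\nu$, where $\nu=2LQ$.
The group $\mathbb{Z}_3^m$ acts on $\Gamma$ by cyclically permuting the kos within each link of three.
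The action preserves the index and is free on vertices, because each fighter holds one or two kos of such a link.
It is therefore also free on edges.

\begin{lemma}[Expansion]\label{lem:exp}
Let $\eta=1/(128L^2)$. Every $A\subseteq V$ satisfies
\[
|\Gamma(A)|-|A|\ \ge\ \eta\min(|A|,\nu-|A|).
\]
\end{lemma}

\begin{proof}
Fix a hot board of index $L$.
From any vertex we reach index $0$ in at most $L$ moves.
We then raise the index to $L$ and leave each link as it is on the fixed board.
This takes one move on a link with one or two kos.
On a link with three it takes at most three moves, since the set of kos held by the left fighter can go from $\{1\}$ through $\{1,2\}$ and $\{2\}$ to $\{2,3\}$.
So $\Gamma$ has diameter at most $8L$.

Choose a shortest path for each ordered pair of vertices, compatibly with the free group action.
The $Q$ edges of an orbit then lie on equally many paths.
Each edge thus lies on at most $(2\nu)^2\cdot8L/Q=64L^2\nu$ paths.
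A vertex set $S$ separates $2|S|(2\nu-|S|)$ ordered pairs, so at least $\min(|S|,2\nu-|S|)/(32L^2)$ edges leave it.

Give weight $\frac14$ to the edges that use a link of three kos, and $\frac12$ to all others.
A vertex of index $0$ or $L$ has two edges of weight $\frac12$.
Any other vertex has one edge on an even link, and on its odd link either two edges of weight $\frac14$ or one of weight $\frac12$.
So the weights at every vertex sum to $1$.

Let $S=A\cup\Gamma(A)$, $s=|\Gamma(A)|-|A|$ and $a=\min(|A|,\nu-|A|)$.
The edges leaving $S$ have total weight $s$, so $s\ge0$ and there are at most $4s$ of them.
If $s\ge a$ we are done.
Otherwise $|S|\ge a$ and $2\nu-|S|=2(\nu-|A|)-s\ge a$, which gives $4s\ge a/(32L^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

\paragraph{Part (a).}
By \cref{lem:exp} and Hall's theorem, $\Gamma$ has a perfect matching $\mu\colon U\to V$.
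Take all $2\nu=(8m+12)3^m$ hot boards as inner vertices.
Black follows $\mu$, no move of White is omitted, and White's deviations lead to leaves with empty labels.
Label the inner vertices with $X=\emptyset$ and all pairs $(u,\mu(u))$.
As in \cref{app:fight}, this is a proof graph.
The history of $N_m$ avoids $V$ and all boards created by punishments, so Black wins $N_m$ by \cref{thm:transfer}.

To make all leaves terminal, unfold the first phase of each punishment.
This adds polynomially many vertices in $m$ per hot board.
In the second phase Black's move depends only on the position and all plays end, so merging equal positions gives an acyclic graph.
It has at most $6\cdot3^{n}$ vertices, where $n=O(m)$ is the number of points.
The added vertices get empty labels, and $Z(G)$ does not change.

\paragraph{Part (b).}
Fix a plain proof of $N_m$, with the sets $B(y)$ and $X(y)$ of \cref{sec:ko}.
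Call a path from its root \emph{hot} if all its moves follow edges of $\Gamma$.

\emph{Black stays in the fight.}
No position of $\Gamma$ is static for Black, because without superko White can follow edges for as long as Black does and punish any deviation.
So no hot path ends in a leaf.
Suppose that Black deviates at the end of a hot path.
White's punishment creates only boards outside the history and the path, so none of its moves is omitted.
Following it leads to a leaf that is static for both players, which is impossible.
Hence on a hot path Black always answers along an edge of $\Gamma$, to a board that has not occurred.

\emph{Closed sets.}
By \cref{lem:exp}, a $Y$-closed set $A$ satisfies
\begin{equation}\label{eq:closed}
\eta\min(|A|,\nu-|A|)\le|Y|.
\end{equation}
The union of two $Y$-closed sets $A_1,A_2$ is $Y$-closed.
To see this, use the first matching on $\Gamma(A_1)\setminus Y$ and the second on the remaining vertices, whose partners cannot lie in $A_1$.

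Put $k=\lfloor\eta Q/2\rfloor$, and let $m$ be so large that $\eta k\ge2$.
Call $A$ \emph{small} if $|A|\le\nu/4$.
If $|Y|\le2k$, then by~\eqref{eq:closed} a $Y$-closed set with at most $\nu/2$ elements has at most $|Y|/\eta\le Q\le\nu/4-1$ elements.
For such $Y$, by induction, any union of small $Y$-closed sets is $Y$-closed and has at most $|Y|/\eta$ elements.
It remains small when one vertex is added.

\emph{Traps.}
Let $R$ be a uniformly random $k$-element subset of $U$.
Consider a hot path on which White moves only to new boards outside $R$.
Suppose that it ends at $v\in V$ with the history $H$, and put $Y=(H\cap U)\cup R$.
A \emph{trap} for this path is a small $Y$-closed set $A\subseteq V\setminus H$ with $\Gamma(v)\setminus Y\subseteq\Gamma(A)$.

Let $v_0$ be Black's first move, which does not depend on $R$.
If $A$ is a trap for the path $u_0v_0$, then $A\cup\{v_0\}$ is small and $R$-closed, because $u_0$ can be matched to $v_0$.
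The union of all small $R$-closed sets has at most $k/\eta\le Q/2$ elements.
By symmetry, the $Q$ vertices in the orbit of $v_0$ are equally likely to lie in this union.
So with probability at least $\frac12$, the path $u_0v_0$ has no trap.

Next, a path without a trap and with $|H\cap U|<k$ extends by two moves to a path without a trap.
Suppose not.
No move to a vertex $u\in\Gamma(v)\setminus Y$ is omitted, since $u\notin H$.
Let $v_u$ be Black's answer, and let $A_u$ be a trap for the extended path.
Matching $u$ to $v_u$ shows that $A_u\cup\{v_u\}$ is $Y$-closed.
This set is also small, avoids $H$, and has $u$ as a neighbour.
The union of these sets over all $u$, which may be empty, is a trap for the original path, a contradiction.

\emph{A vertex with many exclusions.}
With probability at least $\frac12$, there is thus a path without a trap whose history $H$ has $k$ boards in each of $U$ and $V$.
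Let $y$ be its last vertex, let $v$ be the board of $y$, and put $Y_y=X(y)\cap U$.
Since the proof is plain, $B(y)\cap H=\emptyset$ and $Y_y\subseteq H\cap U\subseteq Y$.

Now start a new walk at $y$, in which White may move to any board of $U\setminus Y_y$ not yet visited on this walk.
By the definition of $X(y)$, no such move is omitted.
Black always answers with an unvisited board of $B(y)\cap V$.
\Cref{lem:match} gives a $Y_y$-closed set $A\subseteq B(y)\cap V$ with $\Gamma(v)\setminus Y_y\subseteq\Gamma(A)$.
This set is also $Y$-closed and avoids $H$.
It is not a trap, so $|A|>\nu/4\ge k$.
Moreover $\nu-|A|\ge|H\cap V|=k$.
By~\eqref{eq:closed}, $|Y_y|\ge\eta k$.
Finally, $Y_y\setminus\{u_0\}$ avoids $R$, because White created all its boards on the path.

\emph{Counting.}
For a fixed inner vertex $y$ with $|Y_y|\ge\eta k$, the probability that $R$ avoids $Y_y\setminus\{u_0\}$ is at most
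\[
\Bigl(1-\frac{\eta k-1}{\nu}\Bigr)^{k}\le\exp\Bigl(-\frac{\eta k^2}{2\nu}\Bigr).
\]
With probability at least $\frac12$, this event occurs for some such vertex.
The number of inner vertices is therefore at least $\frac12\exp(\eta k^2/(2\nu))$.
Since $\eta=\Theta(m^{-2})$, $k=\Theta(3^m/m^2)$ and $\nu=\Theta(m3^m)$, the exponent is $\Theta(3^m/m^7)$.
\hfill$\square$

\end{document}
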